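# Certifying Transport Maps: When Small Curl Implies Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport-based image analysis represents an image by the optimal map that morphs a reference into it. Because the exact map is unknown, a computed map is commonly judged by its matching error and its mean absolute curl. We determine the dimensions in which this test is valid. In the plane, the transport cost of any side-preserving diffeomorphism of the square exceeds the optimal cost by at most three times its mean absolute curl. This holds for every source measure, with no convexity assumption and no bound on the derivatives of the map. For regular images, we deduce a sharp bound on the distance to the optimal map. In every dimension $d\ge3$ the test fails: there are diffeomorphisms whose mean matching error and mean absolute curl tend to zero, but which stay far from optimal. Finally, we show that the maximum of the curl certifies optimality in all dimensions, provided that the target image is bounded.

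## 1 Introduction

Many images record how some quantity is spread over space, such as stain in a cell nucleus or tissue in a brain. After normalization, such an image is a probability density. The linear optimal transport (LOT) transform represents it by the optimal map that carries a fixed reference density on to it (Wang et al., 2013). Anything later inferred in transform space depends on this map having been computed correctly.

The exact map is rarely available, so solvers are assessed indirectly, using the fact that optimal maps have no curl. The flow of Haker et al. (2004) removes the curl from a mass-preserving map. Kundu et al. (2018) penalize the curl together with the mismatch between the images. Cattell and Rohde (2018) minimize the mismatch over gradients. They rank these methods by matching error, mass transported and mean absolute curl, and read smaller values as greater closeness to the optimal map.

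This reading does not follow from Brenier's theorem, which requires a *convex* potential. Consider the map that exchanges the two halves of the unit cube:

$$
S(x)=x+\tfrac12e_1\quad(x_1<\tfrac12),\qquad S(x)=x-\tfrac12e_1\quad(x_1>\tfrac12).\tag{1}
$$

It is a gradient and it preserves the uniform image, yet its cost is $1/4$ and the optimal cost is $0$. The question is whether a diffeomorphism with little curl can imitate such a map. Here we show that it cannot in the plane, with sharp rates, and that it can in three or more dimensions.

The closest earlier results concern exact gradients. Ball (1980) showed that a $C^1$ function on a convex domain is strictly convex if its gradient is locally injective and it has one locally supporting hyperplane. Guerra and Tione (2025), extending work of Šverák, proved that the Hessian index of a quasiregular gradient map is constant. Stability theorems for optimal maps (Gigli, 2011; Delalande & Mérigot, 2023) start from maps already known to be optimal or nearly so. A recent preprint (*Maps with prescribed Jacobian determinant and curl*, 2026) studies whether these two quantities determine a map, and includes criteria that impose pointwise conditions on the Jacobian matrices. Our planar estimates impose no such conditions, and to our knowledge they are the first of this kind. In spirit they resemble the rigidity theorem of Friesecke et al. (2002), where an integrated local defect also controls a global one.

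### Overview

Section 2 introduces the notation and the evaluation measures. Section 3 states the planar results, and Section 4 treats higher dimensions. Section 5 gives examples, and Section 6 discusses what remains open. The theorems are proved in the appendices.

## 2 Definitions and preliminaries

### Optimal Mass Transport

Let $\Omega=[0,1]^d$ with $d\ge2$. For probability measures $\mu,\nu$ on $\Omega$, let $W_2^2(\mu,\nu)$ be the minimum of $\mathbb E|Z-Y|^2$ over all couplings $Z\sim\mu$, $Y\sim\nu$.

**Theorem 1 (Brenier, 1991).** *If $\mu$ has a density, the optimal coupling is unique and has the form $Y=T(Z)$, where $T=\nabla u$ and $u$ is convex.*

The excess cost of a map $f$, called the Monge gap by Uscidda and Cuturi (2023), is

$$
\mathcal G_\mu(f)=\int_\Omega|f(x)-x|^2\,d\mu(x)-W_2^2(\mu,f_\#\mu)\ \ge\ 0 .
$$

If $f$ is invertible, an optimal coupling of $\mu$ and $f_\#\mu$ can be written as $(Z,f(X))$ with $X,Z\sim\mu$. Expanding the squares gives, for any continuous function $\phi$,

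$$
\mathcal G_\mu(f)=2\,\mathbb E\big[f(X)\cdot(Z-X)-\phi(Z)+\phi(X)\big].\tag{2}
$$

### Evaluation Measures

We call $f$ *admissible* if it is a $C^1$ diffeomorphism of $\Omega$ that maps each face on to itself. Points may slide along the boundary. Such a map preserves orientation, because $Df(0)$ is diagonal with positive entries.

We write $|\operatorname{curl}f|$ for the operator norm of $Df-Df^{\mathsf T}$, which is the usual quantity when $d=2,3$. Given probability densities $I_0$ and $I_1$, the mean absolute curl and the residual are

$$
\kappa(f)=\int_\Omega|\operatorname{curl}f|\,dx,\qquad r=(I_1\circ f)\det Df-I_0 .
$$

Note that $\|r\|_{L^1}$ is at most the root mean squared matching error $\|r\|_{L^2}$.

## 3 Certificates in the Plane

### Transport Cost

**Theorem 2 (Cost certificate).** *Let $d=2$. For every admissible $f$ and every probability measure $\mu$ on $\Omega$,*

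$$
\mathcal G_\mu(f)\le3\,\kappa(f).
$$

The proof is in Appendix A. It examines the regions enclosed between a straight line and the preimage of a perpendicular line. Because $f$ preserves orientation, the circulation around each such region is a sum of terms of one sign. Any failure of monotonicity along the line therefore produces curl.

In particular, fix any densities $I_0,I_1$, and let $f_j$ be admissible with $\kappa(f_j)\to0$ and $\|r_j\|_{L^1}\to0$. By Theorem 2 with $\mu=(I_0+r_j)\,dx$, every weak limit of the couplings $(\mathrm{id},f_j)_\#I_0$ is optimal. By uniqueness, $f_j\to T$ in $L^2(I_0)$.

### Distance to the Optimal Map

**Theorem 3 (Map certificate).** *Let $d=2$ and $0<\lambda\le1\le\Lambda$. Suppose that $\lambda\le I_0\le\Lambda$, and that the optimal map $T$ from $I_0$ to $I_1$ is admissible, with the eigenvalues of $DT$ in $[\lambda,\Lambda]$. Then every admissible $f$ satisfies*

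$$
\|f-T\|_{L^2(\Omega)}\le C\,\eta\sqrt{\log(2+1/\eta)},\qquad \eta=\kappa(f)+\|r\|_{L^1},
$$

*where $C$ depends only on $\lambda$ and $\Lambda$, and the right side is read as $0$ when $\eta=0$.*

The proof is in Appendix B. The hypotheses hold, for some $\lambda$ and $\Lambda$, whenever the images are smooth and positive (see Jhaveri, 2019). Since the LOT transform is $\hat I_1=(T-\mathrm{id})\sqrt{I_0}$, the theorem also bounds the error of the computed transform.

### Composition

Let $I_g=(I_1\circ g)\det Dg$, where $g$ is the gradient of a convex function. Cattell and Rohde (2018) state that the optimal map from $I_0$ to $I_g$ is $g^{-1}\circ T$. For $d\ge2$, this holds for all images only when $g$ consists of a translation and an isotropic scaling (Aldroubi et al., 2021).

Theorem 3 bounds the error of the formula in the plane. Suppose that $g$ and $T$ are admissible, and that the pair $I_0,I_g$ satisfies its hypotheses. The map $g^{-1}\circ T$ has zero residual. Its Jacobian is the product of the symmetric matrices $A=D(g^{-1})\circ T$ and $B=DT$. The theorem therefore applies with $\eta=\int_\Omega\|AB-BA\|\,dx$.

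## 4 Certificates in Higher Dimensions

### Mean Absolute Curl

**Theorem 4 (Failure of the mean curl).** *Let $d\ge3$. There are admissible maps $f_j$ such that*

$$
\kappa(f_j)\to0,\qquad\|\det Df_j-1\|_{L^1}\to0,\qquad f_j\to S\ \text{ in }L^2 ,
$$

*where $S$ is the exchange map in Eq. (1).*

The proof is in Appendix C. For $I_0=I_1=1$ we obtain $\eta\to0$, while $\|f_j-T\|_{L^2}\to1/2$. Alternatively, $f_j$ carries the image $\det Df_j$ exactly on to the uniform image, with excess cost tending to $1/4$. Thus Theorems 2 and 3 fail for $d\ge3$, even qualitatively.

### Maximum Curl

**Theorem 5 (Uniform certificate).** *Let $d\ge2$, let $f$ be admissible with $|\operatorname{curl}f|\le\varepsilon$ everywhere, and suppose that $f_\#\mu$ has a density bounded by $\Lambda$. Then $f$ is monotone on a closed set $\mathcal C$ with $\mu(\Omega\setminus\mathcal C)\le C_d\Lambda\varepsilon$, and*

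$$
\mathcal G_\mu(f)\le C_d\Lambda\varepsilon .
$$

The proof is in Appendix D. Since $f$ has no potential to minimize, we use the optimal strategy of a zero-sum game in place of a minimizer.

## 5 Examples

### Sharpness of the Planar Rates

Use polar coordinates $(\rho,\theta)$ about the center of the square, and define the area-preserving twist

$$
f(\rho,\theta)=(\rho,\theta+\alpha(\rho)),\qquad\alpha(\rho)=\frac{\varepsilon\chi(\rho)}{\rho^2+\varepsilon}.
$$

Here $\chi$ decreases smoothly from $1$ on $[0,\frac14]$ to $0$ on $[\frac13,\infty)$. Then $\operatorname{curl}f=\rho^{-1}(\rho^2\sin\alpha)'$. The function $\rho^2\sin\alpha$ is $\varepsilon$ times the product of $\chi$, $\rho^2/(\rho^2+\varepsilon)$ and $(\sin\alpha)/\alpha$. Each factor is monotone with values in $[0,1]$, so $\kappa(f)\le6\pi\varepsilon$.

If $\mu$ is uniform on $\{\rho\le\sqrt\varepsilon\}$, then $\mathcal G_\mu(f)\ge c\varepsilon$. Hence the linear rate in Theorem 2 is sharp. Moreover, $|f(x)-x|\ge c\varepsilon/\rho$ for $\sqrt\varepsilon\le\rho\le\frac14$, so $\|f-\mathrm{id}\|_{L^2}\ge c\varepsilon\sqrt{\log(1/\varepsilon)}$. Hence Theorem 3 is sharp, logarithm included, even for uniform images.

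### Role of the Hypotheses

Smoothing $S$ in the variable $x_1$ gives curl-free, face-preserving maps with excess cost close to $1/4$. Invertibility is therefore essential. In addition, $S$ is an $L^2$ limit of area-preserving admissible maps (Brenier & Gangbo, 2003), whose curls tend to zero in $H^{-1}$. It is therefore not enough for $f$ to be close to a gradient in $L^2$.

## 6 Discussion

For two-dimensional images, the results justify using curl and matching error to evaluate solvers, provided that the computed map is invertible and respects the boundary. These two conditions should be checked along with the scores. For volumes, the mean absolute curl can mislead, whereas the maximum curl remains reliable.

Several questions are not settled here. For $d\ge3$, we do not know which $L^p$ norms of the curl, $1<p<\infty$, certify optimality for bounded images. This includes the $L^2$ penalty of Kundu et al. (2018). The maps in Theorem 4 preserve volume only asymptotically, in $L^1$. We have not determined the best constant in Theorem 2. Finally, our statements concern continuum maps, so a map on a pixel grid must first be interpolated by a diffeomorphism.

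### Summary and Conclusions

Among admissible maps of $[0,1]^d$ with $d\ge2$, the mean absolute curl certifies optimality if and only if $d=2$. In that case it bounds the excess cost with a universal constant. Together with the residual, it also bounds the error of the LOT transform at a sharp rate.

## Appendix A: Proof of the Cost Certificate

Let $\pi$ be the nearest-point projection on to $\Omega$, and extend $f$ by

$$F(x)=f(\pi x)+x-\pi x.$$

The lines $x_i=0,1$ cut the plane into nine regions, and $F$ maps each diffeomorphically on to itself. Thus $F$ is a piecewise $C^1$, bi-Lipschitz, orientation-preserving homeomorphism, and $F-\mathrm{id}$ is bounded. In the eight outer regions, $F_i$ depends only on $x_i$. Hence $\omega=\partial_1F_2-\partial_2F_1$ is supported in $\Omega$, and $\int|\omega|=\kappa:=\kappa(f)$.

**Lemma 1.** *For all $x,z\in\mathbb R^2$,*

$$
\int_{[x,z]}\big(F-F(x)\big)\cdot dl\ \ge\ -\kappa .\tag{3}
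$$

*If $T$ is as in Theorem 3 and $R=\|f-T\|_\infty$, then $\kappa$ can be replaced by $\int_{B(x,CR)}|\omega|$, with $C=C(\lambda,\Lambda)$.*

*Proof.* By continuity, we may assume that the segment is not parallel to a side of $\Omega$. Rotate the domain and range together, and translate, so that $x=0$ and $z=(z_1,0)$ with $z_1>0$. Let $L=\{x_2=0\}$ and $h(s)=F_1(s,0)$. Then $h$ is piecewise $C^1$, and $h(\pm\infty)=\pm\infty$.

Choose a regular value $t<h(0)$ of $h$ that is not attained where $L$ meets the four dividing lines. The curve $\Gamma=\{F_1=t\}$ is the preimage of a line. It crosses $L$ transversally at finitely many points, and these cut $L$ into intervals. Call a bounded one of these intervals a *dip* if $h<t$ on it. Since $h(0)>t$, the dips cover $\{s>0:h(s)<t\}$.

*Every dip borders a bounded component of $\mathbb R^2\setminus(L\cup\Gamma)$.* Suppose instead that the components above and below a dip are both unbounded. The two neighboring intervals lie in $\{F_1>t\}$, which is connected because it is the preimage of a half-plane. Join them by a path in this set, and take a large disc, centered on $L$, that contains the path. The two unbounded components supply an arc in $\{F_1<t\}$ that joins the upper and lower semicircles and crosses $L$ only in the dip. This arc separates the ends of the path within the disc, a contradiction.

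Now let $U$ be a bounded component on which $F_1<t$. It is a piecewise $C^1$ domain. Orient $\partial U$ with $U$ on the left, and consider the form

$$
\alpha=(F_1-t)\,dx_1-x_2\,dF_2=F\cdot dx-d(tx_1+x_2F_2).
$$

By Green's theorem, $\oint_{\partial U}\alpha=\int_U\omega$. Suppose that $U$ lies above $L$.

- On $\partial U\cap L$, the coordinate $x_1$ increases, so $\alpha=(h-t)\,dx_1\le0$.
- On $\partial U\cap\Gamma$, the value $F_2$ increases, because $F$ preserves orientation and $F(U)\subset\{y_1<t\}$. So $\alpha=-x_2\,dF_2\le0$.

If $U$ lies below $L$, both contributions are nonnegative instead. In either case there is no cancellation, and

$$
\int_{\partial U\cap L}(t-h)\,ds\le\int_U|\omega| .
$$

Summing over $U$ gives $\int_0^{z_1}(h-t)\,ds\ge-\kappa$. Letting $t\uparrow h(0)$ proves Eq. (3).

For the local statement, the case $R=0$ is immediate, so let $R>0$. Extend $T$ in the same way as $f$. The extension is $\Lambda$-Lipschitz and $\lambda$-strongly monotone, and $|F-T|\le R$. Take $t>h(0)-R$. A crossing point $(s,0)$ then satisfies $\lambda|s|\le3R$, so $|F-F(0)|\le CR$ there. An arc of $\Gamma$ between two crossings is mapped to a segment, so its points $p$ also satisfy $|F(p)-F(0)|\le CR$. It follows that $\lambda|p|\le|T(p)-T(0)|\le CR$. The boundary of every bounded component thus lies in $B(0,CR)$, and so does the component. ∎

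Define the continuous vector field

$$
g(x)=\frac1{2\pi}\int\frac{(x-p)^\perp}{|x-p|^2}\,\omega(p)\,dp .
$$

It has curl $\omega$, so $F-g=\nabla\phi$ for some $C^1$ function $\phi$. The integral of $(x-p)^\perp/|x-p|^2$ along a segment is the signed angle that the segment subtends at $p$. Therefore

$$
\Big|\int_{[x,z]}g\cdot dl\Big|\le\frac12\int\min\Big(1,\frac{|z-x|}{|x-p|}\Big)|\omega(p)|\,dp\le\frac\kappa2 .\tag{4}
$$

Eqs. (3) and (4) give $\phi(z)-\phi(x)\ge f(x)\cdot(z-x)-\frac32\kappa$ for all $x,z\in\Omega$. Substituting this into Eq. (2) proves Theorem 2. ∎

## Appendix B: Proof of the Map Certificate

Put $e=f-T$, $\delta=\|e\|_{L^2}$, $R=\|e\|_\infty\le\sqrt2$ and $\ell(t)=\sqrt{\log(2+1/t)}$. We may assume that $\delta>0$. All constants depend only on $\lambda$ and $\Lambda$.

**Step 1: the largest error.** Adding Eq. (3) for $(x,z)$ and for $(z,x)$ gives $(f(z)-f(x))\cdot(z-x)\ge-2\kappa$. Choose $x$ such that $v=e(x)$ has length $R$, and put $a=1/(9\Lambda)$. For $z\in\Omega\cap B(x+av,aR/2)$,

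$$
e(z)\cdot(z-x)\ge v\cdot(z-x)-\Lambda|z-x|^2-2\kappa\ge aR^2/4-2\kappa .
$$

If $16\kappa\le aR^2$, it follows that $|e|\ge R/12$ on this set.

Since $T$ preserves the sides and $T(x)+v\in\Omega$, we have $-\Lambda x_i\le v_i\le\Lambda(1-x_i)$. Hence $x+av\in\Omega$, and at least a quarter of the disc lies in $\Omega$. So either $16\kappa>aR^2$ or $\delta^2\ge cR^4$. In both cases,

$$
R^2\le C(\kappa+\delta).\tag{5}
$$

**Step 2: the potential.** By the Cauchy–Schwarz inequality, for every $p\in\Omega$,

$$
\int_{\Omega\setminus B(p,\delta)}\frac{|e(x)|}{|x-p|}\,dx\le C\delta\ell(\delta).\tag{6}
$$

Let $T=\nabla u$, and let $w=\phi-u$, normalized to have mean zero on $\Omega$. Then $\nabla w=e-g$, so Eq. (4) gives $|w(p)-w(z)|\le\int_{[p,z]}|e|\,|dl|+\kappa/2$. Average over $z\in\Omega$, using polar coordinates about $p$. This yields

$$
|w(p)|\le C\int_\Omega\frac{|e(x)|}{|x-p|}\,dx+\frac\kappa2\le C\big(\delta\ell(\delta)+\kappa\big).\tag{7}
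$$

Here the disc $B(p,\delta)$ contributes at most $CR\delta$, and Eq. (6) covers the rest.

**Step 3: mass preservation.** Let $s=T^{-1}\circ f$. Then $|e|/\Lambda\le|s-\mathrm{id}|\le|e|/\lambda$, and $s$ pushes the density $I_0+r$ on to $I_0$. Hence

$$
\int_\Omega(w\circ s-w)(I_0+r)\,dx=-\int_\Omega wr\,dx.\tag{8}
$$

Writing $s=s(x)$ and using $f(x)=T(s)$, we have

$$
w(s)-w(x)=\int_{[x,s]}(f-f(x))\cdot dl+\int_{[x,s]}(T(s)-T)\cdot dl-\int_{[x,s]}g\cdot dl .
$$

The middle integral is at least $\frac\lambda2|s-x|^2$. The local form of Lemma 1 therefore gives

$$
c|e(x)|^2\le w(s)-w(x)+E(x),\qquad E(x)=\int_{B(x,CR)}|\omega|+\Big|\int_{[x,s]}g\cdot dl\Big| .\tag{9}
$$

We have $E\le\frac32\kappa$. By Fubini's theorem and Eqs. (4) and (6), we also have $\int_\Omega E\le C\kappa(R^2+\delta\ell(\delta))$.

Integrate Eq. (9) against $I_0+r\ge0$ and use Eq. (8):

$$
\delta^2\le C\big(R^2+\|w\|_\infty+\kappa\big)\|r\|_{L^1}+C\kappa\big(R^2+\delta\ell(\delta)\big).
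$$

By Eqs. (5) and (7), this implies $\delta^2\le C\eta(\eta+\delta\ell(\delta))$. If $\delta\le\eta$, there is nothing more to prove. Otherwise $\ell(\delta)\le\ell(\eta)$, and dividing by $\delta$ gives $\delta\le C\eta\ell(\eta)$. ∎

## Appendix C: Proof of the Failure of the Mean Curl

It suffices to treat $d=3$, since we can then take a product with the identity.

We build $f$ as $Y\circ X^{-1}$. The map $X$ closes narrow gaps between small blocks, and $Y$ exchanges the blocks. Curl then arises only from rods that join neighboring blocks, which become tangled during the exchange. We gather the tangling into long, thin clasps, and remove the curl of each clasp by corrugating $X$. Corrugation comes from convex integration (Gromov, 1986). The use of thin sets to hide topological obstructions is familiar from Sobolev homeomorphisms (Hencl & Vejnar, 2016). We use the standard disc, tubular neighborhood and isotopy extension theorems (Hirsch, 1976).

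### C.1 The Curl in Parametric Form

For Lipschitz maps $X,Y$ on a region $R\subset\mathbb R^3$, let $N_1=\partial_2X\times\partial_3X$, define $N_2$ and $N_3$ cyclically, and set

$$
\mathcal K(X,Y;R)=\int_R\Big|\sum_{i=1}^3N_i\times\partial_iY\Big| .
$$

We call this the *charge* of $R$. If $X$ is a diffeomorphism, it equals $\int_{X(R)}|\operatorname{curl}(Y\circ X^{-1})|$. It is continuous under bounded, almost everywhere convergence of the derivatives.

Let $\mathcal Y$ be the set of smooth maps that are $C^1$ limits of admissible maps. It is closed under composition. It contains every smooth map that is supported inside a coordinate box, changes only one coordinate, and is nondecreasing in that coordinate; to see this, average with the identity. By continuity of the charge, we may allow $Y\in\mathcal Y$.

### C.2 Corrugation

Let $g(u_2,t)$ be a smooth map from a product of intervals $B\times I$ to $\mathbb R^3$. Regard it as a map on the box $R=D\times I$, where $D=[0,1]\times B$ has coordinates $u=(u_1,u_2)$.

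For $v\ne0$, we say that $g$ is *$v$-free* if the following holds. Let $A$ be any invertible affine map that sends the planes $t=\text{const}$ to planes orthogonal to $v$, and put $A_\tau(u,t)=A(u,\tau t)$. Then

$$
\inf_X\mathcal K(X,g;R)\to0\quad\text{as }\tau\to0,
$$

where $X$ ranges over the smooth diffeomorphisms $R\to A_\tau R$ that equal $A_\tau$ near $\partial R$. Since $A$ is arbitrary, $[0,1]$ can be replaced by any interval.

**Lemma 2.** *Let $I'$ be a closed interval in the interior of $I$.*

*(i) If $g$ is $v$-free on $B\times I'$, and $\partial_tg$ is parallel to $v$ elsewhere, then $g$ is $v$-free on $B\times I$.*

*(ii) Let $v,v_-,v_+$ be coplanar and pairwise nonparallel. Suppose that $Dg=0$ outside $B\times I'$, and that $g$ is $v_\pm$-free on $B_\pm\times I'$ for closed intervals $B_\pm$ in the interior of $B$. Then $g$ is $v$-free on $B\times I$.*

*Proof.* For $X=A_\tau$, the vector $N_3$ is parallel to $v$, and $N_1,N_2=O(\tau)$. This gives (i).

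For (ii), assume that $0\in I'$, and fix $A$ and $\varepsilon>0$. Only points with $t\in I'$ carry charge.

*Compression.* Choose a rectangle $D'$ in the interior of $D$, with $|D\setminus D'|<\varepsilon$, whose $u_2$-range contains $B_\pm$ in its interior. Let $\chi$ be a cutoff that is supported in the interior of $D$ and equals $1$ on $D'$. For $0<\rho<1$, let $\ell_\rho$ be a diffeomorphism of $I$ that is the identity near its ends and equals $\rho t$ on $I'$. Put

$$
X_1(u,t)=A_\tau\big(u,(1-\chi(u))t+\chi(u)\ell_\rho(t)\big).
$$

The charge of $(D\setminus D')\times I$ is at most $C\varepsilon+C_\chi\tau$, uniformly in $\rho$, where $C$ depends only on $A$ and $g$. Now fix $\tau$.

*Pleating.* In the span of $v_\pm$, choose $e'\ne0$ orthogonal to $v$. Choose $e$ in the same span such that $e'\pm e$ is orthogonal to $v_\pm$. The vectors $e,e'$ are independent. Let $l$ be the linear form with $l(e')=1$ and $l(e)=l(v_+\times v_-)=0$.

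Let $W$ be a periodic triangular wave with slopes $\pm1$ and slightly rounded corners. Let $\psi$ be a cutoff that is supported inside $A_\tau(D'\times I)$ and equals $1$ near most of the flat sheet $\Sigma=A(D'\times\{0\})$. Set

$$
H(x)=x+\nu^{-1}W(\nu\,l(x))\,\psi(x)\,e .
$$

For large $\nu$, this is a diffeomorphism, and its Lipschitz constant is bounded independently of $\psi$ and of the rounding. We can therefore arrange that $\Sigma$ contains finitely many disjoint closed parallelograms $K_j$ such that:

- $H$ is affine near each $K_j$;
- each $H(K_j)$ is orthogonal to $v_+$ or to $v_-$;
- $H(\Sigma\setminus\bigcup K_j)$ has area less than $\varepsilon$.

*Sorting.* Choose disjoint rectangles $D_j=J_j\times B_\pm$ inside $D'$, with the sign matching that of $K_j$. By the disc theorem, there is a diffeomorphism $k$, isotopic to the identity with compact support in the interior of $D'$, such that $A(k(\cdot),0)$ maps $D_j$ affinely on to $K_j$. Use the isotopy to define $k_t$, equal to $k$ for $t\in I'$ and to the identity near $\partial I$. Put

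$$
X_2(u,t)=H\big(X_1(k_t(u),t)\big).
$$

This agrees with $X_1$ over $D\setminus D'$, and equals $H(A(k(u),\tau\rho t))$ on $D'\times I'$.

Let $\rho\to0$. On $(D'\setminus\bigcup D_j)\times I'$, the vectors $N_1,N_2$ tend to zero, and $\int|N_3|\,du$ tends to an area less than $\varepsilon$. The charge there is eventually at most $C\varepsilon$. On $D_j\times I'$, we eventually have $X_2=A^j_\rho$ for a fixed affine map $A^j$ with normal $v_\pm$. By hypothesis, $X_2$ can be modified inside these boxes so that their charge tends to zero.

The infimum is thus at most $C\varepsilon+C_\chi\tau$. Let $\tau\to0$ and then $\varepsilon\to0$. ∎

### C.3 A Tree Along a Curve

Let $Q=[-1,3]\times[-1,1]^2$, with coordinates $(s,a,b)$.

**Lemma 3.** *Let $\Psi:Q\to\mathbb R^3$ be a smooth embedding, and let $0<\beta<1/4$. Suppose that the vectors $n$, $2\partial_s\Psi(0)+\partial_b\Psi(0)$ and $\partial_a\Psi(0)$ are independent. Then there are levels $0=s_0<\dots<s_k=2$ and paths*

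$$c_w(s)=\Psi(s,a_w(s),b_w(s)),\qquad0\le s\le2,\quad w\in\{-,+\}^k,$$

*which start at $\Psi(0)$ and have the following properties.*

*(a) On $[s_{j-1},s_j]$, the path $c_w$ is a straight segment that depends only on the first $j$ letters of $w$. For a word $w$ of length $j$, write $v_w$ for the direction of this segment, and put $v_\emptyset=n$.*

*(b) For each word $w$ of length less than $k$, the vectors $v_w,v_{w-},v_{w+}$ are coplanar and pairwise nonparallel.*

*(c) $|b_w|<\beta$, and $b_w(s)$ is nondecreasing in $w$ for the lexicographic order.*

*(d) $a_w(s)=\sigma(s,b_w(s))$ for a smooth function $\sigma$, compactly supported in $(-1,3)\times(-\frac12,\frac12)$, with $|\sigma|<\frac12$ and $\int|\partial_b\sigma(1,b)|\,db\le1$.*

*Proof.* Take $k$ large and odd, and let $s_j=2j/k$. Start with the zigzag polygon whose vertices are $\Psi(s_j,0,0)$ for even $j$ and $\Psi(s_j,0,1/k)$ for odd $j$. At scale $1/k$, the chart $\Psi$ is $C^1$-close to an affine map. The following facts are immediate for an affine chart, so they hold for this polygon and for all sufficiently close ones.

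1. Each segment is a graph over $s$. Together with the preceding direction ($n$ for the first segment), it spans a plane. Near the segment, this plane is a graph $a=p(s,b)$ with $|\partial_bp|\le C$, where $C$ is independent of $k$.
2. If both ends of a segment move within their levels with $\dot b=1$ and $|\dot a|\le C$, then $\dot b>0$ at every intermediate level.

To *split* a polygon at $s_j$, keep its vertices up to level $s_j$, and add $\pm\vartheta_j$ to the $b$-coordinate of every later vertex. Adjust the $a$-coordinate at level $s_{j+1}$ so that the segment leaving $s_j$ stays in its plane from Fact 1. For small $\vartheta_j$, the two new polygons satisfy (b) at this vertex. By Facts 1 and 2, they are strictly ordered in $b$ for $s>s_j$.

Split all the polygons successively at $s_0,\dots,s_{k-1}$, choosing each $\vartheta_j$ so small that the earlier orderings persist. This gives (a)–(c).

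The resulting tree projects injectively to the $(s,b)$-plane. Near each vertex it lies in a smooth graph $a=p(s,b)$. Its $a$-coordinate therefore extends to a small smooth function $\sigma$.

The level $s=1$ contains no vertex. There we can interpolate monotonically between consecutive branches, and down to zero on either side. There are at most $2^j$ consecutive pairs that split at $s_j$, and each pair is $O(\vartheta_j)$ apart if the $\vartheta_j$ decrease quickly. Taking $\sum_j2^j\vartheta_j$ small gives (d). ∎

### C.4 Blocks, Rods and Clasps

Fix a large even integer $m$, and put $h=m^{-2}$. Divide $[0,1]$ into intervals of length $h$, and shrink each about its center by the factor $1-1/m$. Call the shrunken intervals *solid*, and the complementary intervals *gaps*.

- A *bead* is a product of three solid intervals.
- A *block* is the convex hull of the beads in one cube of the grid of side $1/m$.
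- A *rod* is a product of two solid intervals and one gap, in any order.

We write a rod as $D\times J$, with coordinates $(u,t)$, axis direction $n$ and core $\{u=0\}$. There are $3(m+1)h^{-2}$ rods not contained in a block, and we call them *external*. Among these, the $3h^{-2}$ rods that meet the planes $x_1=0,\frac12,1$ are *special*.

Let $\xi$ be the continuous map that is constant on gaps and expands each solid interval affinely to its original size. Put $X_0=\xi\times\xi\times\xi$. Its derivative has rank at most one outside the beads and rods. Consequently, if $Y=S$ on the blocks, then

$$
\mathcal K(X_0,Y;\Omega)=\sum_{\text{external rods}}\frac{h^2}{|D|}\int_D\int_J|n\times\partial_tY|\,dt\,du .\tag{10}
$$

The map $S$ permutes the blocks. Apply the disc theorem, first in the faces of $\Omega$ and then in its interior. We obtain a smooth admissible map $Y_0$ that equals $S$ near the blocks and near the rod ends on the four faces parallel to $e_1$. Near the rod ends on the other two faces, we take $Y_0$ to be the identity.

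Let $U$ be the interior of $\Omega$ with the blocks removed. For each external rod, choose a smooth arc $\gamma$ in $U$ that agrees near its ends with the $Y_0$-image of the core:

- For a rod that is not special, take the straight translate of the core by $S$.
- For a special rod, move sideways to the nearest gap between columns of blocks, travel parallel to $e_1$, and move sideways again. Then $\int|n\times d\gamma|<3/m$.

By general position, these arcs can be taken disjoint.

Since $U$ is simply connected, the arcs $\gamma$ are homotopic to the $Y_0$-images of the cores, relative to their ends. The two systems therefore differ by isotopies and finitely many crossing changes. Such changes can be performed simultaneously along disjoint bands (Habiro, 2000, Theorem 3.17, in degree one). In coordinates, this result reads as follows.

Fix a smooth function $\zeta$, supported in $(-\frac12,\frac12)$, that rises to $\zeta(0)=2$ and then falls. There are finitely many disjoint smooth embeddings $\Psi:Q\to U$, each meeting the arcs $\gamma$ exactly in the two segments

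$$\{s=0,\ b=0\}\quad\text{and}\quad\{s=1,\ a=0\}.$$

In each box, replace the first segment by the curve $\{s=\zeta(a),\ b=0\}$, which clasps the second. The resulting arcs are isotopic to the $Y_0$-images of the cores, by an ambient isotopy with compact support in $U$.

We make two adjustments. First, replacing $\Psi$ by $\Psi(s,\varepsilon a,\varepsilon b)$ does not change the isotopy class. We can thus assume that the maxima of $|\partial_a\Psi|+|\partial_b\Psi|$, summed over all boxes, are less than $h/5$. Second, a $C^1$-small ambient diffeomorphism makes each $\Psi$ satisfy the hypothesis of Lemma 3, where $n$ is the axis of the rod to which the first segment belongs. We take it so small that each $\int|n\times d\gamma|$ changes by less than $h$.

Let $Y_1$ be $Y_0$ followed by the ambient isotopy, so that it maps the cores on to the clasped arcs. After precomposing with a diffeomorphism supported near pieces of the cores, we may assume that each clasp has an interval $I\subset J$ and a small $\beta>0$ such that

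$$
Y_1(0,b,t)=\Psi\big(\zeta(a(t)),a(t),b\big)\qquad(t\in I,\ |b|\le\beta).
$$

Here $a:I\to[-\frac12,\frac12]$ is a diffeomorphism. Now apply Lemma 3 in each box.

### C.5 Assembly

**Flattening the clasps.** In each box, choose a smooth map $(s,a,b)\mapsto(s,M(s,a,b),b)$ that is nondecreasing in $a$ and is the identity near $\partial Q$. Require that

$$M(s,0,b)=\sigma(s,b)\ \text{ for all }s,b,\qquad M=\sigma(s,b)\ \text{ on }[0,2]\times[-\tfrac12,\tfrac12]^2 .$$

Through the charts $\Psi$, these maps define $Y_2\in\mathcal Y$.

Consider the second segment, and the parts $|a|\ge\frac12$ of the first. Their images stay in the planes $s=1$ and $s=0$, respectively. By (d), they have total length at most $5$ in the chart. Summed over all boxes, their Euclidean length is at most $h$.

**Collapsing the rods.** Define a map $P$ on each external rod as follows.

- In thin collars at the two ends, where $Y_2\circ Y_1$ is a translation, put $P(u,t)=(\theta(t)u,t)$. The factor $\theta$ passes monotonically from $1$ near the end to $0$.
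- On each clasp interval $I$, put $P(u,t)=(0,q(u_2,t),\lambda(t))$, with $q$ and $\lambda$ as below.
- Elsewhere, put $P(u,t)=(0,0,t)$.

The function $\lambda$ is smooth and nondecreasing, and is the identity near $\partial I$. We choose it so that $s(t)=\zeta(a(\lambda(t)))$ pauses on an interval at each level $s_j$, both when rising and when falling.

To define $q$, let $B_\emptyset$ be the range of $u_2$. Recursively choose disjoint closed intervals $B_{w-}<B_{w+}$ in the interior of $B_w$. For words of length $k$, put $q=b_w(s(t))$ on $B_w$. Interpolate between consecutive intervals with fixed monotone cutoffs, and extend constantly beyond the outermost ones.

The pauses make $q$ smooth, and (c) makes it nondecreasing in $u_2$. Thus $P$ is a composition of maps that are monotone in one coordinate. It extends to an element of $\mathcal Y$ that fixes the blocks.

Put $Y=Y_2\circ Y_1\circ P\in\mathcal Y$. Outside the clasp intervals, each rod satisfies $\int|n\times\partial_tY|\,dt\le4h$, with an additional $3/m$ if it is special. These parts contribute at most

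$$
12(m+1)h+9/m\le C/m\tag{11}
$$

to Eq. (10).

**Removing the charge of the clasps.** On a clasp interval, $Y$ is independent of $u_1$. If $w$ has length $j$, then $Y$ follows the branch $c_w(s(t))$ whenever $u_2\in B_w$ and $s(t)\le s_j$.

We claim that $Y$ is $v_w$-free on $B_w\times I_j$, for every interval $I_j$ whose ends lie inside the rising and falling pauses at level $s_j$. For $j=k$, the map is constant. For $j<k$, argue by downward induction. On $B_{w\pm}$, the map moves parallel to $v_{w\pm}$ between levels $s_j$ and $s_{j+1}$. By Lemma 2(i), it is $v_{w\pm}$-free on $B_{w\pm}\times I'$, where $I'$ is slightly smaller than $I_j$. During the pauses at level $s_j$, it is constant on $B_w$. Property (b) and Lemma 2(ii) now give the claim.

Taking $j=0$, we see that $Y$ is $n$-free on every clasp box $D\times I$.

**Conclusion.** Approximate $\xi$ by smooth diffeomorphisms $\xi_\tau$ of $[0,1]$ with uniformly bounded slopes. Give them a constant slope $c_\tau$ on the solid intervals, and slope $c_\tau\tau$ on the gaps, except within $\tau$ of their ends. On each clasp box, $\xi_\tau\times\xi_\tau\times\xi_\tau$ is the map $(u,t)\mapsto(u,\tau t)$, up to a translation and a bounded dilation. By freeness, we can modify it inside these boxes so that their charge tends to zero. Elsewhere the charge converges, and the limit is bounded by Eq. (11).

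For small $\tau$, this gives an admissible $X$ with $\mathcal K(X,Y;\Omega)\le C/m$. Take an admissible $\tilde Y$ sufficiently $C^1$-close to $Y$, and put $f=\tilde Y\circ X^{-1}$. Then $\kappa(f)\le C/m$.

The $X$-images of the beads have total volume at least $1-1/m$, and on them $|f-S|+|\det Df-1|\le C/m$. Since $\det Df$ is positive and has integral $1$,

$$\|\det Df-1\|_{L^1}=2\|(1-\det Df)_+\|_{L^1}\le C/m .$$

Letting $m\to\infty$ proves Theorem 4. ∎

## Appendix D: Proof of the Uniform Certificate

The case $\varepsilon>1$ is trivial. The set $\mathcal C$ below does not depend on $\varepsilon$, so the case $\varepsilon=0$ follows by a limit. Assume that $0<\varepsilon\le1$. All constants depend only on $d$.

Put $K(x,z)=\int_{[x,z]}f\cdot dl$. This kernel is antisymmetric, and Stokes' theorem gives

$$
|K(x,z)+K(z,z')+K(z',x)|\le\tfrac\varepsilon2\,|z-x|\,|z'-x| .\tag{12}
$$

Define the closed set

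$$
\mathcal C=\{x\in\Omega:K(x,z)\ge f(x)\cdot(z-x)\text{ for all }z\in\Omega\}.
$$

Adding the inequalities for two of its points shows that $f$ is monotone on $\mathcal C$.

**Step 1: a game.** For $y\in\mathbb R^d$, let $K_y(x,z)=K(x,z)-y\cdot(z-x)$. The zero-sum game with this continuous antisymmetric payoff has value zero (Glicksberg, 1952). We can therefore choose a probability measure $\pi_y$ on $\Omega$ such that

$$
\int K_y(x,z)\,d\pi_y(x)\ge0\quad\text{for all }z\in\Omega.\tag{13}
$$

By antisymmetry, equality holds for $z\in\operatorname{supp}\pi_y$. Let $b(y)$ be the mean of $\pi_y$, and let $\sigma(y)$ be the largest distance from $b(y)$ to the support. Applying Eq. (13) at $y$ and at $y'$ gives $(y'-y)\cdot(b(y')-b(y))\ge0$, so $b$ is monotone.

Suppose that $y$ is interior to $\Omega$ and $\sigma(y)=0$, so that $\pi_y=\delta_x$. Differentiating Eq. (13) at $z=x$ gives $(f(x)-y)\cdot(z-x)\ge0$ for all $z\in\Omega$. Since $f$ preserves faces, $x$ cannot lie on the boundary. Hence $f(x)=y$ and $x\in\mathcal C$.

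**Step 2: a positive spread forces $b$ to oscillate.** Suppose that $\sigma=\sigma(y)>0$. Choose $x\in\operatorname{supp}\pi_y$ with $|x-b|=\sigma$, where $b=b(y)$. Put $y'=y+7\varepsilon(x-b)$, and let $b',\sigma'$ be the values at $y'$. For independent $Z\sim\pi_y$ and $Z'\sim\pi_{y'}$,

$$
\mathbb EK_y(x,Z)=0,\qquad\mathbb EK_y(Z,Z')\ge0,\qquad\mathbb EK_y(Z',x)\ge(y'-y)\cdot(x-b').
$$

Add these, and apply Eq. (12), which also holds for $K_y$:

$$
7\varepsilon\sigma\,(\sigma-|b'-b|)\le\tfrac\varepsilon2\cdot2\sigma\,(\sigma+\sigma'+|b'-b|).
$$

Thus either $|b'-b|>\sigma/2$, or $\sigma'\ge2\sigma$.

Repeat the construction from $y'$ until the first alternative occurs. It must occur, because the spread is at most $\sqrt d$. If it occurs at spread $\sigma_*$, all the points visited lie in $B(y,\rho)$, where $\rho=14\varepsilon\sigma_*$. Therefore

$$
\operatorname{osc}_{B(y,\rho)}b\ge\frac{\rho}{28\varepsilon}.\tag{14}
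$$

**Step 3: such oscillation is rare.** A monotone map on $\mathbb R^d$ has locally bounded variation, with $|Db|(B)\le C(\operatorname{diam}B+\operatorname{osc}_Bb)^d$ for every ball $B$ (Alberti & Ambrosio, 1999, Proposition 5.1).

Let $c$ be the mean of $b$ on $B(y,2\rho)$, and let $p\in B(y,\rho)$. By monotonicity, $|b-c|\ge\frac12|b(p)-c|$ on the cone with vertex $p$, axis $b(p)-c$ and half-angle $\pi/3$. Integrating over the part of this cone within distance $\rho$ of $p$, and using the Poincaré inequality, we find

$$|b(p)-c|\le C\rho^{1-d}\,|Db|(B(y,2\rho)).$$

With Eq. (14), this gives $\rho^d\le C\varepsilon\,|Db|(B(y,2\rho))$.

For $y\in\Omega$, all these balls lie in one fixed ball, and $b$ takes values in $\Omega$. By the Vitali covering lemma, $\{y\in\Omega:\sigma(y)>0\}$ has outer measure at most $C\varepsilon$. Step 1 then gives $|\Omega\setminus f(\mathcal C)|\le C\varepsilon$. Since $f$ is injective, $\mu(\Omega\setminus\mathcal C)\le C\Lambda\varepsilon$.

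**Step 4: the cost.** Use $\phi=K(0,\cdot)$ in Eq. (2). When $X\in\mathcal C$, Eq. (12) shows that the expression in brackets is at most $d\varepsilon/2$. In all cases it is at most $3d$. Since $\Lambda\ge1$,

$$
\mathcal G_\mu(f)\le d\varepsilon+6d\,\mu(\Omega\setminus\mathcal C)\le C\Lambda\varepsilon .\qquad∎
$$
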